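# Bayesian Collaborative Bandits with Thompson Sampling: Tight Regret at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative bandits model services that learn the preferences of many similar users. We analyze exact Thompson Sampling with $N$ users, $C$ clusters, $D$-dimensional actions and $T$ rounds. For every prior, action set and conditionally sub-Gaussian noise, we prove that its Bayesian regret is

$$\tilde O\Big(\sqrt{CNT}+D\sqrt{CT}+(CD)^{2/3}N^{1/3}\sqrt T+C(ND)^{3/4}T^{1/4}\Big).$$

The bound extends to all reward matrices of rank $C$, with $C\sqrt{NT}$ as the first term. For fixed $C$, it improves on the bound $\tilde O((N+D)\sqrt T)$ of Dasgupta et al. and on the information-ratio bound $\tilde O(\sqrt{D(N+D)T})$. We also show that all four terms are necessary in this noise model. This determines the worst-case Bayesian regret of Thompson Sampling, up to logarithms, for every fixed $C\ge4$ and all $N,T$ and $D\ge2$.

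## 1 Introduction

A mobile health program may have to choose calling times for millions of people who fall into a few behavioral types. Ideally the types are learned once, and each further user costs only the regret of identifying her type.

Dasgupta et al. [1] proposed Thompson Sampling (TS) for this problem. For the cluster model, their main theorem bounds the Bayesian regret by

$$\tilde O\Big(CD\sqrt{T\,(1+N/D)\,(1+N\log C/(CD))}\Big).$$

This is linear in $N$, and they ask for a sharper analysis when $N\gg D$. The lifted information ratio [4, 5] leads to $\tilde O(\sqrt{D(CD+N)T})$, the best earlier guarantee we know for TS with an arbitrary prior. That bound still charges every user for the full dimension $D$.

In this paper we remove that charge. We show that two posterior samples span nearly the same subspace, even while individual users remain uncertain. The difficulty is that TS abandons actions adaptively, which censors the data needed to estimate the subspace.

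The main contribution is the regret bound in Theorem 3 (Section 5), which also covers the general low rank model. Theorem 4 gives matching lower bounds. Our proof does not use Eluder dimension. In fact, Theorem 1 shows that the Eluder dimension bounds stated in [1] do not hold.

The upper bound covers the i.i.d. noise of [1]. The matching lower bounds use history-dependent noise, which the standard assumption of [2] allows. For i.i.d. Gaussian noise we prove a smaller lower bound, $D^{3/4}N^{1/4}\sqrt T$, and a gap remains there.

## 2 Related Work

**Collaborative Multi-armed Bandits.** With $D$ discrete arms, specially designed elimination algorithms exploit user clusters [6, 7], and Lu and Zhang [8] reach the optimal $\tilde O(\sqrt{C(N+D)T})$. These results cover neither TS nor general linear actions.

**Shared Linear Representations.** In our notation, Hu et al. [9] obtain $\tilde O(\sqrt{CDNT}+D\sqrt{CT})$ at rank $C$ with an optimistic algorithm. Yang et al. [10] reduce the first term to $C\sqrt{NT}$ on the unit ball, using forced exploration. Learning a shared subspace from second moments is standard in the offline setting [13].

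**Thompson Sampling & Information Ratio.** Russo and Van Roy introduced the Eluder dimension [2] and the information ratio [3]. The latter was extended to contexts in [4, 5]. Lemma 3(a) and the rank argument in Theorem 3 are versions of their ideas.

**Other Tools.** The trimming in Lemma 1 adapts the outlier removal of Dunagan and Vempala [11]. Lemma 2 is a martingale form of the selection-bias bound of Russo and Zou [12]. The lower bounds draw on the spiked covariance threshold [14] and on non-identifiability under dependent censoring [15].

## 3 Preliminaries

**Notation.** Write $\|z\|_B^2=z^\top Bz$. The letter $c$ denotes absolute constants that may change between lines. Set

$$L=\lceil c_0\log(2CNDT)\rceil,\qquad \delta=e^{-L},\qquad h=CDL,\qquad \tau=CL^2 .$$

The absolute constant $c_0$ is chosen last. Thus $L$ exceeds any constant we need, and $\sqrt\delta$ is smaller than any inverse polynomial in $C,N,D,T$ that we need. The symbols $\lesssim$, $\gtrsim$, $\tilde O$ and $\tilde\Theta$ hide constants and powers of $L$. We write $\bar{\mathbb E}X_u=\frac1N\sum_u\mathbb EX_u$.

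**Problem Formulation.** A matrix $R\in\mathbb R^{N\times D}$ with rows $\theta_u$ is drawn from a known prior. In the *cluster model* it has at most $C$ distinct rows. In the *low rank model* it has rank at most $C$. The action set $\mathcal A\subset\mathbb R^D$ is compact. We assume $\|\theta_u\|\le1$ and $\|a\|\le1$. General norm bounds $S,\gamma$ multiply our upper bound by $\max(1,S\gamma)$.

Let $H_t$ be the history before round $t$, and let $\mathbb E_t=\mathbb E[\cdot\mid H_t]$. An independent uniform user $u_t$ arrives. The learner plays $a_t$ and sees $y_t=\langle\theta_{u_t},a_t\rangle+\eta_t$. The likelihood is known and satisfies

$$\mathbb E[e^{\lambda\eta_t}\mid R,H_t,u_t,a_t]\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$

Let $a_u^*$ be a fixed measurable choice of optimal action for $\theta_u$. The Bayesian regret is

$$\mathrm{BR}=\sum_{t\le T}\mathbb E\langle\theta_{u_t},a^*_{u_t}-a_t\rangle .$$

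**Thompson Sampling.** In each round, TS draws a fresh matrix from the posterior and plays its optimal action for $u_t$. Given $(R,H_t)$ and $u_t=u$, the action therefore has the posterior law of $a_u^*$. Its second moment is $M_{u,t}=\mathbb E_t[a_u^*a_u^{*\top}]$.

## 4 Proposed Method

The objects in this section are used only in the analysis. The algorithm is unchanged.

### 4.1 A Decreasing Design

The matrices $M_{u,s}$ fluctuate with $s$. We place a decreasing sequence below them that still covers the optimal action.

**Lemma 1.** *Fix $K>0$ and a user $u$. There are $H_s$-measurable decreasing sets $\mathcal A_{u,s}\subset\mathcal A$ and $H_s$-measurable decreasing positive definite matrices $\Lambda_{u,s}$ such that, with*

$$\Sigma_{u,s}=\delta I+\mathbb E_s\big[a_u^*a_u^{*\top}\mathbf 1\{a_u^*\in\mathcal A_{u,s}\}\big],$$

*the following hold for all $s\le T$.*

*(a) $\|a\|^2_{\Sigma_{u,s}^{-1}}\le K$ on $\mathcal A_{u,s}$, and $\mathbb P(a_u^*\notin\mathcal A_{u,s})\le cDL/K$.*

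*(b) $\Lambda_{u,s}\preceq\Sigma_{u,s}$, and $\mathbb E\operatorname{tr}(\Lambda_{u,s}^{-1}\Sigma_{u,s})\le cDL$.*

*Proof.* Drop the index $u$ and put $\Sigma(B)=\delta I+\mathbb E_s[a^*a^{*\top}\mathbf 1\{a^*\in B\}]$. Start from $B_0=\mathcal A_{s-1}$, where $\mathcal A_0=\mathcal A$, and define

$$B_{j+1}=\{a\in B_j:\|a\|^2_{\Sigma(B_j)^{-1}}\le K\},\qquad \mathcal A_s=\bigcap_jB_j .$$

Since $\Sigma(B_j)\to\Sigma_s$, the first claim of (a) holds. By concavity of $\log\det$, step $j$ lowers the log determinant by at least $K\,\mathbb P(a^*\in B_j\setminus B_{j+1}\mid H_s)$. Posterior updates do not raise its expectation, by Jensen's inequality. Summing gives $K\,\mathbb P(a^*\notin\mathcal A_s)\le D\log(2/\delta)$.

For (b), set $\Lambda_1=\Sigma_1$. Let $B=\Lambda_{s-1}^{-1/2}\Sigma_s\Lambda_{s-1}^{-1/2}$, and set

$$\Lambda_s=\Lambda_{s-1}^{1/2}\min(B,1)\Lambda_{s-1}^{1/2},$$

where the minimum acts on eigenvalues. Then $\Lambda_s\preceq\Lambda_{s-1}$ and $\Lambda_s\preceq\Sigma_s$. Also $\Lambda_s^{-1}\preceq\Lambda_{s-1}^{-1}+\Sigma_s^{-1}$, so $\Lambda_s\succeq(\delta/s)I$. The inequality $\max(b,1)\le b-\log\min(b,1)$ gives

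$$\operatorname{tr}(\Lambda_s^{-1}\Sigma_s)\le\operatorname{tr}(\Lambda_{s-1}^{-1}\Sigma_s)+\log\det\Lambda_{s-1}-\log\det\Lambda_s .$$

Take expectations, use $\mathbb E_{s-1}\Sigma_s\preceq\Sigma_{s-1}$, and telescope. The result is at most $D+D\log(2s/\delta)$. ∎

### 4.2 Comparing Two Posterior Samples

We first round $R$. In the cluster model, round the cluster vectors to a $\delta$-net. In the low rank model, round an orthonormal basis of the row space, and each user's coefficients, to precision $\delta/(2C)$.

Let $W$ be the list of rounded vectors, $F$ their span, and $x_u\in F$ the rounded rows. Then $\|x_u-\theta_u\|\le\delta$, and $W$ has at most $e^{ch}$ possible values. Given $W$, each $x_u$ has at most $e^\kappa$ possible values. Here $\kappa=\log C$ in the cluster model and $\kappa=cCL$ in the low rank model.

Fix $t\ge2$. Let $R'$ be a conditionally independent copy of $R$ given $H_t$. Primes denote the objects built from $R'$. For a finite-valued random variable $G$, let $h_G$ be its entropy plus one.

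**Lemma 2.** *Let $(\mathcal F_s)$ be one of the filtrations $\sigma(H_s)$, $\sigma(R,H_s)$, $\sigma(R',H_s)$. For each value $g$ of $G$ and each $s<t$, let $\phi_s^g(u,a)$ be $\mathcal F_s$-measurable with $|\phi_s^g|\le\beta$. Evaluating $\phi_s^g$ at $(u_s,a_s)$, put*

$$Z^g=\sum_{s<t}\big(\phi_s^gy_s-\mathbb E[\phi_s^gy_s\mid\mathcal F_s]\big),\qquad V^g=\sum_{s<t}\mathbb E[(\phi_s^g)^2\mid\mathcal F_s].$$

*However $G$ depends on the other variables,*

$$|\mathbb EZ^G|\le c\big(\sqrt{h_G\,\mathbb EV^G}+\beta h_G\big).$$

*Proof.* The pairs $(R,H_t)$ and $(R',H_t)$ have the same law. So in all three cases, (1) gives $\mathbb E[y_s^2e^{|y_s|}\mid\mathcal F_s,u_s,a_s]\le c$. From $e^x\le1+x+x^2e^{|x|}$ we get

$$\mathbb E\exp(\lambda Z^g-c\lambda^2V^g)\le1\qquad\text{for }|\lambda|\le1/\beta .$$

If $p$ is the law of $G$, it follows that $\mathbb E[p(G)\exp(\lambda Z^G-c\lambda^2V^G)]\le\sum_gp(g)=1$. Jensen's inequality gives $\lambda\mathbb EZ^G\le c\lambda^2\mathbb EV^G+h_G$. Optimize over $\lambda$ of either sign. ∎

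With $t_0=\lfloor t/2\rfloor$, define

$$p_s=\bar{\mathbb E}\|x_u-\mathbb E_sx_u\|^2_{M_{u,s}},\qquad m_{u,s}=\mathbb E[x_u\mid H_s,W,W'],\qquad m'_{u,s}=\mathbb E[x'_u\mid H_s,W,W'],$$

$$U_u=\delta I+\frac1{t_0}\sum_{s\le t_0}M_{u,s},\qquad \rho_u=\|x_u-x'_u\|^2_{U_u}.$$

**Lemma 3.**

*(a) $\sum_{s\le T}p_s\le c(h+N\kappa)$.*

*(b) $\sum_{s\le t}\bar{\mathbb E}\|m_{u,s}-m'_{u,s}\|^2_{M_{u,s}}\le ch$.*

*(c) $\bar{\mathbb E}[\rho_u\mathbf 1\{\rho_u>\tau N/t\}]\le ch/t$.*

*Proof.* Let $v_{u,s}$ be a function of $(H_s,G)$ with norm at most $4$, and let $V=\sum_{s<t}\bar{\mathbb E}\|v_{u,s}\|^2_{M_{u,s}}$. Apply Lemma 2 to $\phi_s=\langle v_{u,s},a\rangle$ in each filtration. The three sums

$$\sum_{s<t}\bar{\mathbb E}\,v_{u,s}^\top M_{u,s}\vartheta,\qquad \vartheta\in\{\mathbb E_s\theta_u,\ \theta_u,\ \theta_u'\},$$

all lie within $c(\sqrt{h_GV}+h_G)$ of $\mathbb E\sum_s\phi_sy_s$. If two of them differ by at least $V-1$, then $V\le ch_G$. This condition holds for each choice below, with the $1$ absorbing rounding errors.

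For (a), take $t=T+1$, $G=(W,x_1,\dots,x_N)$ and $v_{u,s}=x_u-\mathbb E_sx_u$. Compare $\theta_u$ with $\mathbb E_s\theta_u$.

For (b), take $G=(W,W')$ and $v=m-m'$. Compare $\theta_u$ with $\theta_u'$, conditioning on $(H_s,G)$. The term $s=t$ is bounded by a constant.

For (c), let $\mathcal S=\{u:\rho_u>\tau N/t\}$, and let $Y$ be the left side. Take

$$G=(W,W',\mathcal S,(x_u,x_u')_{u\in\mathcal S}),\qquad v_{u,s}=(x_u-x_u')\mathbf 1\{u\in\mathcal S,\ s\le t_0\}.$$

Comparing $\theta_u$ with $\theta_u'$ gives

$$t_0Y\le ch_G\le ch+cCL\,\mathbb E|\mathcal S|\le ch+(c/L)\,tY .$$

The last term is absorbed by the left side. ∎

## 5 Theoretical Bounds - Clustered and General Low Rank Bandits

We begin with the reason for leaving Eluder dimension aside.

**Theorem 1.** *In the cluster model with $N>C\ge2$ and $e_1,\dots,e_D\in\mathcal A$, the $\epsilon$-Eluder dimension is at least $ND$ for every $\epsilon<1/2$.*

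*Proof.* List all pairs $(u,e_j)$ in any order. For a given pair, choose two cluster vectors that differ by $e_j/2$, and move only user $u$ from one cluster to the other. The two matrices differ by $1/2$ at this pair and agree at every other pair. So each pair is $\epsilon$-independent of its predecessors. ∎

This contradicts the bound $(2D+N)C$ in [1] and its infinite-arm version. The regret bound of [1] is nevertheless true up to logarithms, because Theorem 3 implies it.

Next we bound the distance from the true rows to the subspace $F'$ of a posterior sample. Define $A_{u,s}$ by

$$\|z\|^2_{A_{u,s}}=\min_{z'\in F'}\|z-z'\|^2_{\Lambda_{u,s}},$$

and let $\alpha_s=\bar{\mathbb E}\|x_u\|^2_{A_{u,s}}$. The matrices $A_{u,s}$ decrease in $s$ and satisfy $0\preceq A_{u,s}\preceq\Lambda_{u,s}$.

**Theorem 2.** *Let $t\le T$, let $J$ be an integer with $2\le J\le t/(2L)$, and let $q=\lfloor t/(2JL)\rfloor$. Use $K=q/(N\tau)$ in Lemma 1. Then*

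$$t\,\alpha_t\lesssim h+\sqrt{\tau NJh}+\tau^2N/J .$$

*Proof Sketch.* We cut an interval into $J$ windows and correlate each row with its rewards in directions that annihilate $F'$. The correlation measures $\alpha_t$. If a user's design is stable on $F$ during a window, Lemma 3(b) makes that window's contribution small. A decreasing design on a $C$-dimensional space is unstable in only $\tilde O(C)$ windows. The full proof is in Appendix A.1. ∎

**Theorem 3.** *In the cluster model, for every prior, action set and noise satisfying (1), TS has*

$$\mathrm{BR}\lesssim\sqrt{CNT}+D\sqrt{CT}+(CD)^{2/3}N^{1/3}\sqrt T+C(ND)^{3/4}T^{1/4}.$$

*In the low rank model the same bound holds with $C\sqrt{NT}$ as the first term.*

*Proof.* Let $r_t\le2$ be the expected regret in round $t$. Rounds $t<4\max(ND,L^2)$ contribute $\lesssim\min(T,ND)$, which the last term covers. Fix a later round, and take $J,K$ as in Theorem 2. Since $R$ and $R'$ are exchangeable,

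$$r_t=\bar{\mathbb E}\langle\theta_u-\theta_u',a_u^*\rangle\le\bar{\mathbb E}\langle x_u-x_u',a_u^*\rangle+2\delta .$$

We split according to whether $a_u^*\in\mathcal A_{u,t}$.

*Trimmed actions.* Convexity of matrix inversion gives

$$\mathbb E\|a_u^*\|^2_{U_u^{-1}}\le\frac1{t_0}\sum_{s\le t_0}\mathbb E\|a_u^*\|^2_{(M_{u,s}+\delta I)^{-1}}\le D .$$

By Cauchy–Schwarz and Lemmas 1(a) and 3(c), these actions contribute at most

$$\sqrt{D\,\bar{\mathbb E}[\rho_u\mathbf 1\{a_u^*\notin\mathcal A_{u,t}\}]}\ \lesssim\ \sqrt{\frac Dt\Big(h+\frac{\tau^2N^2DJ}{t}\Big)} .$$

*Remaining actions.* Drop the indices $u,t$. Let $b=\Sigma^{-1/2}a^*\mathbf 1\{a^*\in\mathcal A_{u,t}\}$, so that $\mathbb E[bb^\top\mid H_t,R']\preceq I$. Let $P$ be the orthogonal projection onto $\Sigma^{1/2}F'$. Choose $e\in x+F'$ with $\|e\|_\Lambda=\|x\|_A$. Since $x-x'-e\in F'$,

$$\langle\Sigma^{1/2}(x-x'),b\rangle=\langle\Sigma^{1/2}(x-x'),Pb\rangle+\langle\Lambda^{1/2}e,\ \Lambda^{-1/2}\Sigma^{1/2}(I-P)b\rangle .$$

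Conditioning on $(H_t,R')$ gives

$$\mathbb E\|Pb\|^2\le\min(C,D),\qquad \mathbb E\|\Lambda^{-1/2}\Sigma^{1/2}(I-P)b\|^2\le\mathbb E\operatorname{tr}(\Lambda^{-1}\Sigma)\le cDL .$$

Also $\bar{\mathbb E}\|x-x'\|_\Sigma^2\le2p_t+16\delta$. Cauchy–Schwarz and Theorem 2 now give

$$r_t\lesssim\sqrt{\min(C,D)\,p_t}+\sqrt{\frac Dt\Big(h+\sqrt{\tau NJh}+\frac{\tau^2N}J+\frac{\tau^2N^2DJ}t\Big)} .$$

Choose

$$J=\max\Big\{2,\ \big\lfloor\min\big(\tau(N/h)^{1/3},\ \sqrt{t/(ND)}\big)\big\rfloor\Big\}.$$

This is allowed because $J\le\sqrt t\le t/(2L)$. When $J=2$, we use the weighted AM–GM bound $\sqrt{\tau Nh}\le h+\tau N^{2/3}h^{1/3}$. In every case,

$$r_t\lesssim\sqrt{\min(C,D)\,p_t}+D\sqrt{C/t}+(CD)^{2/3}N^{1/3}/\sqrt t+C(ND/t)^{3/4}.$$

Sum over $t$, using Cauchy–Schwarz and Lemma 3(a) for the first term. ∎

The last two terms are real costs of TS.

**Theorem 4.** *Let $d=D-1\ge1$. There are instances of the cluster model on which TS has the following regret.*

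*(a) With three clusters, $\mathrm{BR}\gtrsim\min\{T,(ND)^{3/4}T^{1/4}\}$.*

*(b) With four clusters, if $N\ge d\ge10$ and $T\ge Nd\lceil(N/d)^{1/3}\rceil$, then $\mathrm{BR}\gtrsim D^{2/3}N^{1/3}\sqrt T$.*

*(c) With two clusters and i.i.d. standard Gaussian noise, if $N\ge d\ge10$ and $T\ge Nd$, then $\mathrm{BR}\gtrsim D^{3/4}N^{1/4}\sqrt T$.*

*Proof Sketch.* In (c), users have parameters $\pm\Delta v$ for a hidden direction $v$. TS explores almost isotropically until the data reach the spiked covariance threshold. In (a) and (b), a reward occasionally reveals that certain actions are suboptimal for a user, and TS drops them. We time these events so that they cancel the evidence carried by the other users. The full proofs are in Appendix A.2. ∎

**Corollary 5.** *Fix $C\ge4$. For all $N,T\ge1$ and $D\ge2$, in either model, the supremum of $\mathrm{BR}$ over priors, action sets and noise satisfying (1) is*

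$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{NT}+D\sqrt T+D^{2/3}N^{1/3}\sqrt T+(ND)^{3/4}T^{1/4}\big\}\Big).$$

*Proof.* The upper bound follows from Theorem 3 and $\mathrm{BR}\le2T$. For $T\le ND$, the lower bound is Theorem 4(a).

Let $T>ND$. We use two classical Bayesian lower bounds that hold for every algorithm. A $k$-armed bandit with one uniformly chosen better arm forces regret $\Omega(\sqrt{kn})$ over $n\ge k\ge2$ rounds [18, Theorem 5.1]. A linear bandit on the unit ball of dimension $k\le\sqrt T$, with a hypercube prior, forces $\Omega(k\sqrt T)$ [19, proof of Theorem 24.2].

Independent copies of the first instance for the $N$ users give $\Omega(\sqrt{\min(C,D)NT})$. One copy of the second, shared by all users, gives $\Omega(\min\{T,D\sqrt T\})$. Theorem 4(a) gives the fourth term.

Theorem 4(b) gives the third term when its conditions hold. If $d<10$, that term is dominated by the first, and if $N<d$, by the second. If only the condition on $T$ fails, it is dominated by the fourth. ∎

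**Remark:** The bound of [1] is at least $C\sqrt{D(D+N)T}$. This dominates every term of Theorem 3 when $T\ge ND$, and exceeds $T$ otherwise.

When $2\le C\le D$, $N\ge CD^4$ and $T\ge C^2D^3N$, Theorem 3 becomes $\tilde O(\sqrt{CNT})$. No algorithm does better in the worst case, even if it is told the cluster vectors. In this range the gain is a factor $\sqrt N$ over [1], and $\sqrt{D/C}$ over the information-ratio bound. The information-ratio bound can still be the smaller one when $C$ is large.

## 6 Conclusion and Future Work

At fixed rank, we have determined the worst-case Bayesian regret of TS in collaborative bandits with conditionally sub-Gaussian noise. With enough users and rounds, its regret per user does not depend on the action dimension, apart from logarithms.

Two questions remain open. We do not know the best powers of $C$ in the last two terms of Theorem 3. For i.i.d. Gaussian noise, we do not know whether $D^{2/3}N^{1/3}$ can be lowered to $D^{3/4}N^{1/4}$, or whether the $T^{1/4}$ term is needed.

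## References

1. A. Dasgupta, G. Jain, A. Suggala, K. Shanmugam, M. Tambe, A. Taneja. Bayesian collaborative bandits with Thompson sampling for improved outreach in maternal health program. arXiv:2410.21405, 2024.
2. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
3. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
4. G. Neu, J. Olkhovskaya, M. Papini, L. Schwartz. Lifting the information ratio. NeurIPS, 2022.
5. A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards. arXiv:2304.13593, 2023.
6. S. Pal, A. Suggala, K. Shanmugam, P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.
7. C.-W. Lee et al. Context-lumpable stochastic bandits. NeurIPS, 2023.
8. C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
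9. J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
10. J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
11. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
12. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
13. N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
14. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
15. A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. PNAS, 1975.
16. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
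17. J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
18. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
19. T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

## A Proof of Theoretical Results

### A.1 Proof of Theorem 2

**Choosing the windows.** Put $\ell=Jq$. The interval $[t_0,t]$ contains $L$ consecutive intervals of length $\ell$. If $\alpha_s$ at least halves across each of them, then $\alpha_t\le8\cdot2^{-L}\le1/t$ and we are done. Otherwise there is $s_0\ge t_0$ with $s_0+\ell\le t$ and $\alpha_{s_0+\ell}\ge\alpha/2$, where $\alpha=\alpha_{s_0}$. Since $\alpha_t\le\alpha$ and $t\lesssim\ell$, it suffices to bound $\ell\alpha$.

Because $m'_{u,s}\in F'$, Lemma 3(b) gives $\sum_{s\le t}\bar{\mathbb E}\|m_{u,s}\|^2_{A_{u,s}}\le ch$. So there are deterministic times $s_j\in(s_0+(j-1)q,\ s_0+jq]$ with

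$$\sum_{j=1}^J\bar{\mathbb E}\|m_{u,s_j}\|^2_{A_{u,s_j}}\le ch/q.\tag{2}$$

The windows $I_j=[s_{j-1},s_j)$ each have length at most $2q$. Their total length lies in $[\ell/2,\ell]$.

Let $\chi_u=\mathbf 1\{\|x_u\|^2_{A_{u,s_0}}\le\tau N/t\}$. Since $\Lambda_{u,s_0}\preceq U_u$, we have $\|x_u\|^2_{A_{u,s_0}}\le\rho_u$. Lemma 3(c) then gives

$$\bar{\mathbb E}\big[(1-\chi_u)\|x_u\|^2_{A_{u,s_0}}\big]\le ch/t.\tag{3}$$

**The statistic.** Define

$$\omega_{u,s}=\mathbf 1\{u_s=u,\ a_s\in\mathcal A_{u,s}\}\,A_{u,s}\Sigma_{u,s}^{-1}a_s,\qquad \xi_{u,j}=\sum_{s\in I_j}\omega_{u,s}y_s .$$

Substitute a fixed value for $W'$, without conditioning on it, and let $z$ be $(R,H_s)$-measurable. From $0\preceq A\preceq\Sigma$ we get $A\Sigma^{-1}A\preceq A$. Therefore

$$|\langle z,\omega_{u,s}\rangle|\le\sqrt K\|z\|_{A_{u,s}},\qquad \mathbb E[\langle z,\omega_{u,s}\rangle^2\mid R,H_s]\le\tfrac1N\|z\|^2_{A_{u,s}}.\tag{4}$$

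The conditional mean of $\omega_{u,s}y_s$ is $\frac1NA_{u,s}(\theta_u-\delta\Sigma_{u,s}^{-1}\theta_u)$. Hence

$$\Big|\mathbb E[\langle z,\omega_{u,s}\rangle y_s\mid R,H_s]-\tfrac1Nz^\top A_{u,s}x_u\Big|\le\tfrac3N\sqrt\delta\,\|z\|_{A_{u,s}}.\tag{5}$$

**Step 1: the correlation is large.** Apply Lemma 2 in the filtration $\sigma(R,H_s)$, with $G=W'$ and $\phi_s=\sum_u\chi_u\langle x_u,\omega_{u,s}\rangle$ for $s_0\le s<s_J$.

At most one summand is nonzero. So (4) gives $|\phi_s|\le\sqrt{K\tau N/t}\le1$ and $\mathbb EV^G\le\ell\alpha$. By (3) and (5), the expected sum of conditional means is at least $\ell\alpha/4-ch$. Thus

$$\mathbb E\sum_{u,j}\chi_u\langle x_u,\xi_{u,j}\rangle\ \ge\ \ell\alpha/4-c\sqrt{h\ell\alpha}-ch\ \ge\ \ell\alpha/8-ch.\tag{6}$$

**Step 2: clipping.** Put $Q_{u,j}=A_{u,s_j}+\delta I$, $w=q/N$ and $\bar\zeta=L\sqrt{\tau w}$. Define

$$\zeta_{u,j}=\max\{\langle z,\xi_{u,j}\rangle:\ z\in F,\ \|z\|_{Q_{u,j-1}}\le1\},\qquad \mathcal B=\{(u,j):\chi_u=1,\ \zeta_{u,j}>\bar\zeta\}.$$

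The unit ball in this maximum has a $\frac12$-net of size at most $5^C$, determined by $(H_{s_{j-1}},W,W')$. For each $(u,j)\in\mathcal B$, pick a net point with $\langle z_{u,j},\xi_{u,j}\rangle\ge\zeta_{u,j}/2$.

Let $G$ consist of $W$, $W'$, $\mathcal B$ and the indices of these points. With $b=\mathbb E|\mathcal B|$, we have $h_G\le ch+\tau b$. Apply Lemma 2 in the same filtration to

$$\phi_s=\sum_{(u,j)\in\mathcal B}\mathbf 1\{s\in I_j\}\langle z_{u,j},\omega_{u,s}\rangle .$$

By (4), we may take $\beta=\sqrt{w/\tau}$, and $\mathbb EV^G\le2wb$. By (5), the conditional means sum to at most $c\sqrt{\tau w}\,|\mathcal B|$. Hence

$$\mathbb E\sum_{\mathcal B}\zeta_{u,j}\le c\sqrt{\tau w}\,(b+h/\tau).$$

The left side is at least $L\sqrt{\tau w}\,b$, so it absorbs the term in $b$. It is therefore at most $ch\sqrt{w/\tau}$.

On $\mathcal B$ we have $\|x_u\|_{Q_{u,j-1}}\le c\sqrt{\tau N/t}$. So these pairs contribute at most $ch$ to (6). With $\hat\xi_{u,j}=\xi_{u,j}\mathbf 1\{\zeta_{u,j}\le\bar\zeta\}$, we obtain

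$$\ell\alpha/8-ch\le\mathbb E\sum_{u,j}\chi_u\langle x_u,\hat\xi_{u,j}\rangle.\tag{7}$$

**Step 3: the correlation is small.** By (3), deleting the factors $\chi_u$ changes the right side of (7) by at most $c\bar\zeta NJ\sqrt{h/t}\le c\bar\zeta N\sqrt{Jh/q}$.

The vector $\hat\xi_{u,j}$ is a function of $(H_{s_j},W,W')$, and $m_{u,s_j}\in F$. Therefore

$$\mathbb E\langle x_u,\hat\xi_{u,j}\rangle=\mathbb E\langle m_{u,s_j},\hat\xi_{u,j}\rangle\le\bar\zeta\,\mathbb E\|m_{u,s_j}\|_{Q_{u,j-1}} .$$

Call window $j$ *unstable* for $u$ unless $Q_{u,j-1}\preceq2Q_{u,j}$ on $F$. An unstable window at least halves the determinant of this decreasing form on $F$. So each user has at most $C\log_2(3/\delta)\le\tau$ unstable windows. For $m\in F$,

$$\|m\|_{Q_{u,j-1}}\le\sqrt2\,\|m\|_{Q_{u,j}}+\mathbf 1\{j\text{ unstable}\}\,\|m\|_{Q_{u,j-1}-Q_{u,j}} .$$

Conditional Jensen and telescoping give

$$\sum_j\bar{\mathbb E}\|m_{u,s_j}\|^2_{Q_{u,j-1}-Q_{u,j}}\le\sum_j\bar{\mathbb E}\|x_u\|^2_{Q_{u,j-1}-Q_{u,j}}\le\alpha .$$

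Together with (2) and Cauchy–Schwarz, this shows

$$\sum_j\bar{\mathbb E}\|m_{u,s_j}\|_{Q_{u,j-1}}\le c\sqrt{Jh/q}+\sqrt{\tau\alpha}.$$

Substituting into (7) gives

$$\ell\alpha\lesssim h+\sqrt{\tau NJh}+\tau\sqrt{N\ell\alpha/J}.$$

Solving for $\ell\alpha$ proves the theorem. ∎

### A.2 Proof of Theorem 4

Symbols introduced in this subsection are local to it. Put $n=T/N$.

**Marked rewards.** A reward $y$ can carry one extra bit without changing its mean. Fix a Borel injection $\varphi$ from $\mathbb R$ into a subset of $[0,1)$ that the fractional parts of unmarked rewards almost surely avoid. To *mark* $y$, report an unbiased random rounding of $y$ to the neighboring points of $\mathbb Z+\varphi(y)$.

The learner recovers $y$ and the mark, and learns nothing else. The sub-Gaussian variance proxy grows by at most $1/4$. Halving all rewards in parts (a) and (b) restores (1).

#### Part (a)

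**The instance.** Set

$$\alpha=\tfrac1{100}\min\{1,\sqrt{d/n}\},\qquad\Delta=\frac{\sqrt\alpha}{20L},\qquad\Delta'=\sqrt\alpha\,\Delta,\qquad q=3\Delta'.$$

The actions are $e_1,\dots,e_D$. The *safe* arm $D$ always pays $\Delta/2$, and the other arms pay $\pm1$. A hidden arm $i$ is uniform in $\{1,\dots,d\}$. Every other arm $j\le d$ has mean zero, and its rewards are marked independently with probability $q$.

On arm $i$, users independently have mean $\Delta$, $\Delta'$ or $-\Delta'$, with probabilities $\alpha$, $(1-\alpha-\sqrt\alpha)/2$ and $(1-\alpha+\sqrt\alpha)/2$. Call the first type *good*. The safe arm is optimal for the other two types.

For each pair $(u,j)$ with $j\le d$, start with $g_{u,j}=\alpha$. Multiply it by $(1+\Delta y)/(1-q)$ after an unmarked reward $y$ from this pair. Set it to zero after a mark.

**Marks on the hidden arm.** We keep the following invariant. Given $i$ and no mark on $(u,i)$, the posterior mean of this pair is zero, and $u$ is good with probability $g_{u,i}$. The invariant holds initially. We mark only while $g_{u,i}$ has stayed in $(0,2\alpha]$.

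In that range, each of the other two types has posterior mass above $1/3$. The posterior second moment $\nu$ of the user's mean is at most $3\Delta'^2$. The next reward $y$ is a fair sign, and it moves the posterior mean to $y\nu$.

Mark the type with mean $\pm\Delta'$ with the probability that removes posterior mass $\frac12(q\pm y\nu/\Delta')$ from it. These masses lie in $[0,q]$, so this is possible. Never mark a good user. The total mark probability is $q$, and the absence of a mark restores the invariant.

**Regret.** After a mark on $(u,j)$, arm $j$ is known to be suboptimal for $u$, and TS never plays it for $u$ again. Let $\sigma$ be the first round in which some $g_{u,j}$ exceeds $2\alpha$.

Before $\sigma$, the likelihood of the history does not depend on $i$. So $i$ remains uniform, and TS plays arm $j$ for user $u$ with probability $g_{u,j}/d\le2\alpha/d$. The expected number of such plays is at most $2\alpha n/d\le1/\alpha$.

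Apply the binomial tail bound and the maximal Hoeffding inequality. With probability at least $1-2Nd\delta$, each pair is played at most $k=L/\alpha$ times before $\sigma$, and its partial reward sums stay below $\sqrt{2kL}$. On this event,

$$\log(g_{u,j}/\alpha)\le\Delta\sqrt{2kL}+2qk<0.4<\log2,$$

so $\sigma>T$.

Hence, in each round, the user is good and TS plays the safe arm with probability at least $(\alpha-2Nd\delta)(1-2\alpha)\ge\alpha/2$. This gives

$$\mathrm{BR}\ge T\alpha\Delta/4\gtrsim T\min\{1,(d/n)^{3/4}\}.\qquad∎$$

#### Parts (b) and (c)

We use two published facts.

* **Bakry–Émery and Herbst** [16, Chapter 5]. Let a probability measure on the unit sphere of $\mathbb R^d$ have density proportional to $e^\Psi$. Suppose that everywhere $\nabla^2\Psi(v)-\langle v,\nabla\Psi(v)\rangle I\preceq(d-2-\varrho)I$, with $\varrho>0$. Then centered 1-Lipschitz functions are sub-Gaussian with variance proxy $1/\varrho$.
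* **Matrix Freedman** [17]. Consider a martingale of scalars, vectors in $\mathbb R^d$ or symmetric $d\times d$ matrices, started at zero. Suppose its increments have norm at most $\rho$ and its predictable quadratic variation has norm at most $\varsigma^2$. Then, with probability at least $1-cd\delta$, its norm never exceeds $c(\varsigma\sqrt L+\rho L)$.

**The instances.** In (b), take $J=\lceil(N/d)^{1/3}\rceil$ and $\epsilon=1/(10J)$. In (c), take $J=1$ and $\epsilon=(d/N)^{1/4}/10$. In both, set

$$k=\lceil Ln/J\rceil,\qquad\Delta=\epsilon L^{-3}\sqrt{d/k}.$$

Then

$$k\ge d,\qquad\epsilon\le1/10,\qquad T\epsilon^4/k\le d.\tag{8}$$

We will prove $\mathrm{BR}\ge T\Delta/32$. Since $T\Delta\gtrsim\epsilon\sqrt{dJNT}$, this gives both claims.

The actions are $(a,0)$ for unit vectors $a\in\mathbb R^d$, together with the safe action $e_D$. Draw $v$ uniformly from the unit sphere. Each user gets an independent uniform sign $s_u$. In (b), each user is independently *good* with probability $1/4$, and is otherwise *bad*. In (c), all users are good. Set

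$$\theta_u=(s_u\Delta v,\ \Delta-\delta)\ \text{ if } u \text{ is good},\qquad\theta_u=(s_u\Delta v,\ \Delta+\delta)\ \text{ if } u \text{ is bad}.$$

The optimal action is $(s_uv,0)$ for a good user and $e_D$ for a bad user. Sphere actions have standard Gaussian noise.

In (b), the safe action pays $\Delta$, except that with probability $\delta$ it pays an *outlier*. The outlier is $\Delta-1$ for a good user and $\Delta+1$ for a bad user. In (c), there are no marks and TS never plays $e_D$, so all noise can be taken Gaussian.

From now on, $a_t$ denotes the first $d$ coordinates of the action. Split each user's visits into *blocks* of $k$. For a block $\beta$, let $b_\beta$ be the running sum of $a_ty_t$ over its rounds, and let $x_\beta=\Delta\langle v,b_\beta\rangle$.

**Marks in (b).** The last reward in each of a user's first $J$ blocks may be marked. No mark is issued if the user has had a mark or an outlier, or if this or an earlier block of the user ended with $|x_\beta|>\epsilon$.

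In all other cases we keep the following invariant. Given $v$, the user's two signs are equally likely at the start of the block. Let $\gamma_s$ be the posterior mass, at that time, of being good with sign $s$. Initially $\gamma_s=1/8$.

The block multiplies all masses of sign $s$ by $1+s\tanh x_\beta$. Never mark a good user. Mark a bad user of sign $s$ with probability

$$\frac{(\epsilon+s\tanh x_\beta)/2}{(1/2-\gamma_s)(1+s\tanh x_\beta)} .$$

The total mark probability is then $\epsilon$, and each sign keeps unmarked mass $(1-\epsilon)/2$. This restores the invariant.

Throughout, $\gamma_s\le\frac18\big(\frac{1+\epsilon}{1-\epsilon}\big)^J<\frac14$, so the displayed number lies in $[0,1]$. The rule is unchanged under $(v,s)\mapsto(-v,-s)$. It is therefore a function of $R$ and the observations. After a mark, TS plays only $e_D$ for that user.

**The posterior.** With probability at least $1/2$, no user arrives more than $Ln\le Jk$ times. Condition on such an arrival sequence, which does not change any posterior.

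Let $V=\sum a_ra_r^\top$, summed over past rounds. Let $\mathcal K$ be the set of $v$ for which every $|x_\beta|$ has stayed at most $\epsilon$ so far. Suppose there has been no outlier. For $v\in\mathcal K$, the invariant shows that marks contribute likelihood factors that do not depend on $v$. So on $\mathcal K$ the posterior $\pi$ of $v$ has density proportional to

$$\exp\Big(\sum_\beta\log\cosh x_\beta-\tfrac12\Delta^2v^\top Vv\Big).\tag{9}$$

Let $S=\sum_\beta b_\beta b_\beta^\top-V$. For $i\le k$, let $S^{[i]}$ be the same matrix computed from only the first $i$ visits of each block. Thus $S^{[k]}=S$.

Call a round *regular* if no outlier has occurred and, for all $\beta$ and $i$,

$$\pi(\mathcal K^c)\le\sqrt\delta,\qquad\|b_\beta\|\le L^2\sqrt k,\qquad\|V\|\le L^2T/d,\qquad\Delta^2\|S^{[i]}\|\le d/10 .$$

**In regular rounds the posterior is spread out.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=\operatorname{sech}^2(\min\{|x|,\epsilon\})$. Then $\psi=\log\cosh$ on $[-\epsilon,\epsilon]$, and $1-\epsilon^2\le\psi''\le1$ everywhere.

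Let $\Psi$ be the exponent in (9) with $\psi$ in place of $\log\cosh$. Let $\tilde\pi\propto e^\Psi$ on the whole sphere. By regularity and (8),

$$\nabla^2\Psi\preceq\Delta^2S\preceq\tfrac d{10}I,\qquad-\langle v,\nabla\Psi\rangle\le\Delta^2\|S\|+\epsilon^2\Delta^2\|V\|\le\tfrac d5 .$$

Since $d\ge10$, the first fact applies with $\varrho=d/2$. The measure $\tilde\pi$ is symmetric, so linear functions are centered under it.

The set $\mathcal K$ is defined by at most $T$ constraints, and each fails under $\tilde\pi$ with probability at most $2e^{-L^2/4}$, provided all earlier rounds were also regular. Hence $\tilde\pi(\mathcal K)\ge1/2$, and $\pi\le2\tilde\pi$ on $\mathcal K$. Consequently, before the first irregular round,

$$\mathbb E_t[a_ta_t^\top]\preceq\mathbb E_t[vv^\top]\preceq\tfrac5dI.\tag{10}$$

Suppose the arriving user is unmarked and is in block $\beta$. Given $v\in\mathcal K$, the posterior mean of her sign is $\tanh x_\beta$. By (10) and $|\tanh x|\le|x|$, the vector $\mu=\Delta\mathbb E_t[s_{u_t}v]$ satisfies

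$$\|\mu\|\le5\Delta^2\|b_\beta\|/d+\Delta\sqrt\delta\le\frac{c\Delta\epsilon}{L\sqrt d}.\tag{11}$$

**Regularity persists.** Stop all processes at the first irregular round $\sigma$. Discard increments with $|y_t|>3\sqrt L$. By Gaussian tails, this changes the paths with probability at most $T\delta$, and changes conditional means negligibly.

The table bounds the total drift, predictable variation and increments of each stopped process. The first three rows use the filtration $H_t$. The last row also conditions on $v$ and the user types.

| Process | Drift | Variation | Increment | Required bound |
|---|---|---|---|---|
| $V$ | $cT/d$ | $cT/d$ | $c$ | $L^2T/d$ |
| $b_\beta$ | $c\sqrt k$ | $ck$ | $c\sqrt L$ | $L^2\sqrt k$ |
| $\Delta^2S^{[i]}$ | $cd/L^8$ | $cd^2/L^6$ | $cd/L^3$ | $d/10$ |
| $x_\beta$ at the true $v$ | $c\epsilon^2/L^6$ | $c\epsilon^2/L^6$ | $c\epsilon/L^{5/2}$ | $\epsilon$ |

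Rows 1, 2 and 4 follow from (10), $\|\mu\|\le\Delta$, $\Delta^2k/d=\epsilon^2/L^6$ and $k\ge d$.

For row 3, a nonzero increment of $S^{[i]}$ equals

$$y(ab^\top+ba^\top)+(y^2-1)aa^\top,$$

where $b$ is the block sum before the round. Its norm is at most $cL^{5/2}\sqrt k$. By (10) and (11), its conditional mean has norm at most

$$\tfrac{10}d\|\mu\|\|b\|+25\Delta^2/d^2\le c\epsilon^2/(L^2d).$$

Its conditional second moment is at most $c(L^4k/d)I+c\,bb^\top$. Grouping rounds by their position within a block gives

$$\Big\|\sum bb^\top\Big\|\le k\big(\|V\|+\max_i\|S^{[i]}\|\big)\le k\big(L^2T/d+d/\Delta^2\big),$$

where the matrices are evaluated at the last regular round. Scale by $\Delta^2$, sum over rounds and use (8). This gives row 3.

By Freedman's inequality and a union bound, all required bounds hold up to and including time $\min(\sigma,T)$, except with probability $cdT\delta$. An outlier occurs with probability at most $T\delta$. Finally, row 4 and Markov's inequality give, for each $t$,

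$$\mathbb P\big(\sigma\ge t,\ \pi(\mathcal K^c)>\sqrt\delta\big)\le\delta^{-1/2}\,\mathbb P(\sigma\ge t,\ v\notin\mathcal K)\le cdT\sqrt\delta .$$

Therefore $\mathbb P(\sigma\le T)\le1/8$.

**Regret.** In every round, TS plays a sphere action with the probability that the user is good, which is at least $1/4$. So with probability at least $1/8$, it plays one before $\sigma$.

By (11), the expected reward of that action, given the history and the action, is at most $\Delta/2$. The optimal reward is always at least $\Delta$. The regret is thus at least $\Delta/16$ per round. Removing the conditioning on arrivals gives $\mathrm{BR}\ge T\Delta/32$. ∎
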